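# The Price of Aggregating Layers in the Multi-Layer Stochastic Blockmodel

Claude

*Autonomous unpublished manuscript*

**Abstract**

Multi-layer networks are often collapsed into one graph, or into a graph with a few edge types, before their communities are estimated. We determine how much of the minimax error exponent is lost under the best aggregation rule. Consider a sparse multi-layer stochastic blockmodel with $K$ communities, keep $D$ edge types, and let $R$ be the ratio of edge density to signal strength. The worst-case loss is a factor of order $\log R$ if $K\le D+1$. Otherwise it is of order
$$R^{1/(\lfloor D/G\rfloor+\lceil D/G\rceil)},\qquad G=\binom{K-D}{2}.$$
In particular, the best single graph loses a factor $\log R$ for two communities, $\sqrt R$ for three, and $R$ for four or more. For symmetric assortative models with $M$ layers we also find the sharp constant: the loss for a single graph is asymptotically $M\tanh\{\log R/(4M)\}$. These results give necessary and sufficient conditions on the signal for aggregation to preserve consistency in the worst case.

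KEY WORDS: Aggregation; Community detection; Minimax rates; Multi-layer networks; Quantization; Stochastic blockmodel.

## 1 Introduction

Many relational data sets record several kinds of ties among the same entities, while most tools for finding communities take a single graph as input. The layers are therefore commonly merged first. One may join two nodes if they are tied in some layer, in most layers, or in one of a chosen set of layers. A milder reduction keeps a small number of edge types (De Domenico et al. 2015).

Paul and Chen (2015) examined this practice under the multi-layer stochastic blockmodel (MLSBM). They considered two aggregate graphs, the majority and the union of the layers. Extending the single-layer theory of Zhang and Zhou (2016), they showed that the minimax error exponent of the MLSBM is a sum of Rényi divergences over the layers, and that the exponent of the union is no larger. This comparison does not say whether the loss comes from aggregation itself or from the choice of rule. We ask how much must be lost under the *best* rule, and how many edge types must be kept for the loss to be small.

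Later studies of aggregation concern particular procedures. Taylor et al. (2016) computed spectral detectability limits for thresholded sums of identically distributed layers. Huang et al. (2020) optimized layer weights for spectral clustering. Lei et al. (2023) studied the difficulty caused by mixing assortative and disassortative layers. Xu et al. (2020) attained the optimal exponent in weighted blockmodels by discretizing into a growing number of labels.

The closest mathematical results come from decentralized detection. For two hypotheses, optimal quantizers threshold the likelihood ratio (Tsitsiklis 1993). For more hypotheses, using the same quantizer everywhere can be suboptimal (Tsitsiklis 1988). Pensia et al. (2023, Corollary 3.4) showed that two distributions on $k$ points, at squared Hellinger distance $H$, can be reduced to one bit while losing a factor of at most $1800\min\{k,\log(4/H)\}$. They also showed that the logarithm is needed; see also Bhatt et al. (2021) and Kazemi et al. (2025). The logarithmic order for a single pair of distributions is due to these authors. The bounds of Pensia et al. for several hypotheses emphasize the dependence on the number of hypotheses.

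In this paper we find the sharp constant for symmetric sparse blockmodels, together with its dependence on the number of layers. We then treat general blockmodels, where one rule must serve all pairs of communities at once. There the logarithmic bound fails, and we determine the exact order of the loss for every number of communities and edge types. To our knowledge both results are new.

Section 2 defines the aggregation rules and Section 3 states the main results. Section 4 derives thresholds for consistency, and Section 5 discusses the scope of the results. Proofs are collected in the Appendix.

## 2 Aggregation of multi-layer blockmodels

There are $N$ nodes with labels $z_i\in\{1,\dots,K\}$, $K\ge2$, and $M$ undirected layers. The variables $A^{(m)}_{ij}$, $i<j$, are independent Bernoulli$(\pi^{(m)}_{z_iz_j})$, where each matrix $\pi^{(m)}$ is symmetric. A *block* is an unordered pair $\{q,l\}$ of communities, with $q=l$ allowed. We write $P_{ql}$ for the law of $A_{ij}=(A_{ij}^{(1)},\dots,A_{ij}^{(M)})$ in that block.

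It is convenient to use the *intensities* $a^{(m)}_{ql}=-\log(1-\pi^{(m)}_{ql})$, which add when layers are united. The model has *density at most* $\rho$ if $\sum_m a^{(m)}_{ql}\le\rho$ in every block. Expected degrees, summed over the layers, are then at most $N\rho$.

An *aggregation rule with $D$ edge types* is a Markov kernel $T$ from $\{0,1\}^M$ to $\{0,1,\dots,D\}$, applied independently to each $A_{ij}$. The result is a blockmodel with the same communities and with block laws $TP_{ql}$. For $D=1$ it is an ordinary graph. The definition covers the union, the majority, weighted thresholds, all other Boolean functions, and random thinning of layers. The rule may depend on $\pi$.

## 3 The price of aggregation

### 3.1 Preliminaries

Let $I(P,P')=-2\log\sum_x\sqrt{P(x)P'(x)}$ be the Rényi divergence of order $1/2$. The *separation* of an array $Q=(Q_{ql})$ of block laws is
$$h(Q)=\min_{q\ne l}\ \frac12\sum_{c=1}^K I(Q_{qc},Q_{lc}).$$
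Section 4 shows that $Nh(Q)/K$ is the minimax error exponent up to constant factors. Write $h(\pi)$ for the separation of $(P_{ql})$. Let $h_D(\pi)$ be the supremum of the separation of $(TP_{ql})$ over all rules with $D$ edge types. The *price of aggregation* over a class $\Theta$ is
$$\Lambda_D(\Theta)=\sup_{\pi\in\Theta}\frac{h(\pi)}{h_D(\pi)}.$$
By the data processing inequality it is at least one. We consider three classes.

1. The general class $\Theta$ contains all MLSBMs with $K$ communities, any number of layers, density at most $\rho$, and $h(\pi)\ge\rho/R$.
2. The bounded-ratio class $\Theta^B\subset\Theta$ requires $a^{(m)}_{ql}\le\kappa a^{(m)}_{q'l'}$ for all blocks and layers, with $\kappa>1$ fixed. Different layers may still have very different densities.
3. The symmetric class $\Theta^S_M\subset\Theta$ has $M$ layers. Layer $m$ has intensity $a_m$ within communities and $b_m\le a_m$ between them. Here $h(\pi)$ is exactly the sum $\sum_m I^{(m)}$ of Paul and Chen (2015).

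Throughout, $K$, $D$ and $\kappa$ are fixed, $R\to\infty$, and $\rho\log R\to0$. The constants in $O(\cdot)$, $\lesssim$ and $\asymp$ do not depend on $M$.

### 3.2 Main results

We begin with the symmetric class. Define the *contrast* of layer $m$ as $\lambda_m=(\sqrt{a_m}-\sqrt{b_m})/(\sqrt{a_m}+\sqrt{b_m})$.

**Theorem 1.** *For any sequence of values of $M$,*
$$\Lambda_D(\Theta^S_M)=(1+o(1))\max\left\{1,\ \frac MD\tanh\frac{\log R}{4M}\right\}.$$
*For $D=1$ the upper bound is achieved by the union of the $j$ layers of largest contrast, for the best $j$.*

For a single graph the price is therefore about $M$ when $M=o(\log R)$. It saturates at $\frac14\log R$ when $M/\log R\to\infty$.

The next theorem is our main result.

**Theorem 2.** *(i) If $K\le D+1$, then $\Lambda_D(\Theta)\asymp\log R$.*

*(ii) If $K\ge D+2$, put*
$$G=\binom{K-D}2,\qquad n=\lfloor D/G\rfloor+\lceil D/G\rceil. \tag{3.1}$$
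*Then $\Lambda_D(\Theta)\lesssim R^{1/n}$. If $\rho R^{1/n}\le1$, then $\Lambda_D(\Theta)\asymp R^{1/n}$.*

Table 1: Order of the price in the general class.

| | $K\le D+1$ | $K=D+2$ | $K=D+3$ | $K=D+4$ | $K=D+5$ |
|---|---|---|---|---|---|
| $D=1$ | $\log R$ | $R^{1/2}$ | $R$ | $R$ | $R$ |
| $D=2$ | $\log R$ | $R^{1/4}$ | $R$ | $R$ | $R$ |
| $D=3$ | $\log R$ | $R^{1/6}$ | $R^{1/2}$ | $R$ | $R$ |
| $D=4$ | $\log R$ | $R^{1/8}$ | $R^{1/3}$ | $R$ | $R$ |
| $D=10$ | $\log R$ | $R^{1/20}$ | $R^{1/7}$ | $R^{1/3}$ | $R^{1/2}$ |

It is often assumed that the probabilities within a layer are of the same order. This can reduce the price, but the transition at $K=D+2$ remains.

**Theorem 3.** *If $K\le D+1$, then $\Lambda_D(\Theta^B)\asymp\log R$. If $K\ge D+2$, then $\Lambda_D(\Theta^B)\lesssim R^{1/(2D)}$, and this order is attained when $\rho R^{1/(2D)}\le1$. The lower bounds hold even if, in each layer, every within-community probability is at least every between-community probability.*

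The last statement shows that the polynomial loss does not come from cancellation between assortative and disassortative layers.

### 3.3 A single graph

The union of all layers can lose a factor of order $R$ even in the symmetric class. It suffices to take a noise layer of intensity $\rho/2$ and a second layer with $(a_2,b_2)=(2\rho/R,0)$. For two communities, a better rule always reduces the loss to $O(\log R)$. For four or more communities, no rule improves on the order $R$ in the worst case.

Three communities illustrate the mechanism. Suppose one pair of communities is distinguished only by a sparse layer, of intensity about $h$. Another pair is distinguished, equally well, only by a weak signal in a layer of intensity about $\rho$. Keep a fraction $t$ of the denser layer. The first pair then retains separation about $h^2/(h+t\rho)$, and the second retains at most about $th$. The best compromise is $t\asymp\sqrt{h/\rho}$, which loses $\sqrt R$.

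### 3.4 A large number of communities

By Theorem 2, $K-1$ edge types are necessary and sufficient for a logarithmic price. At the other extreme, the price has order $R$ exactly when $\binom{K-D}2>D$. The whole transition thus takes place among roughly the last $\sqrt{2K}$ values of $D$. With 100 communities, 86 edge types have the same worst-case order as one.

Formula (3.1) has the following interpretation. To defeat $D$ edge types, one needs $D+1$ pairs of nearly indistinguishable communities, no two of which can share a type. These pairs link the communities into $K-D-1$ families, which leaves $G$ essentially different kinds of block. Two pairs can be prevented from sharing a type by placing their signals in different kinds of block, or at very different densities within one kind. About $D/G$ densities must then fit between $h$ and $\rho$.

## 4 Minimax rates and sharp thresholds

Let $r(z,\hat z)$ be the proportion of misclassified nodes, minimized over permutations of the labels. Let $\mathcal Z$ contain the assignments whose community sizes all lie in $[N/(2K),2N/K]$. Bounds of the following type are standard. We include a proof because we need them without any condition on ratios of probabilities.

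**Proposition 1.** *Let $Q$ be a known array of laws on a finite set, with all pairwise divergences $I$ at most one, and let $\mathcal E=Nh(Q)/K$. There is a constant $C=C(K)$ such that, for $N\ge C$,*
$$C^{-1}e^{-4\mathcal E}\le\inf_{\hat z}\sup_{z\in\mathcal Z}\mathbb E\,r(z,\hat z)\le Ce^{-\mathcal E/C}.$$

The full network therefore allows consistent estimation exactly when $\mathcal E\to\infty$. After aggregation, the requirement also depends on the degree.

**Corollary 1.** *Let $d\to\infty$ with $d\le\sqrt N$, and let $1\le\mathcal E=o(d)$. Consider all MLSBMs with density at most $d/N$ and $Nh(\pi)/K\ge\mathcal E$. The minimax risk after the best aggregation into $D$ edge types tends to zero uniformly over this class if and only if*
$$\frac{\mathcal E}{\log d}\to\infty\quad(K\le D+1),\qquad\qquad \frac{\mathcal E}{d^{1/(n+1)}}\to\infty\quad(K\ge D+2).$$

For a single graph the thresholds are $\log d$, $d^{1/3}$ and $d^{1/2}$, for $K=2$, $K=3$ and $K\ge4$ respectively.

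In symmetric models with asymptotically equal community sizes, $\mathcal E$ is the exact minimax exponent, and $\log N$ is its threshold for strong consistency (Zhang and Zhou 2016; Paul and Chen 2015). Take $d=N^\alpha$ with $0<\alpha<1$, $M/\log N\to\infty$, and $\mathcal E=t\log^2N$ for a constant $t>0$. Theorem 1 and its proof show that the worst-case exponent of the best single graph is $(4t/\alpha+o(1))\log N$. Aggregation thus moves the threshold on $\mathcal E$ from $\log N$ to $(\alpha/4)\log^2N$.

## 5 Discussions

We have determined the worst-case price of aggregating a sparse MLSBM for every fixed number of communities and edge types. Symmetric models understate this price, because there one rule is optimal for all pairs of communities at once.

Our rules are chosen with knowledge of $\pi$. This strengthens the lower bounds, but the upper bounds do not address how to learn a rule from data. The same rule is applied to every pair of nodes, so procedures that use the surrounding graph are not covered. Finally, the polynomial lower bounds require $\rho$ times the price to be bounded, which holds for degrees up to $\sqrt N$ when $\mathcal E\ge1$. In denser networks a rule can exploit overlaps between layers, and we do not claim that the upper bounds are tight there.

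## APPENDIX

We take $\rho$ small and $R$ large throughout. For nonnegative numbers or vectors put $H(x,x')=\|\sqrt x-\sqrt{x'}\|^2$ and $|x|=\sum_mx_m$. For probability laws, $I=-2\log(1-H/2)\ge H$.

A *test* is a vector $g\in[0,1]^M$. The function $H$ is jointly convex and homogeneous of degree one, hence subadditive. In particular,
$$H(x\cdot g,x'\cdot g)\le\sum_mg_mH(x_m,x'_m)\le(\max_m g_m)H(x,x').\tag{A.1}$$
The contrast of coordinate $m$ is $\lambda_m=|\sqrt{x_m}-\sqrt{x'_m}|/(\sqrt{x_m}+\sqrt{x'_m})$, with $0/0=0$. If $|x|,|x'|\le\rho$, then
$$\sum_{m:\lambda_m\le\lambda}H(x_m,x'_m)\le4\rho\lambda^2.\tag{A.2}$$

### Reduction to intensities

**Lemma 1.** *Let $P,P'$ be product Bernoulli laws with intensity vectors $a,a'$, where $|a|,|a'|\le\rho$, and put $\eta=H(a,a')$. Let $\nu_m,\nu'_m$ be the probabilities that layer $m$ alone is present.*

*(i) We have $(1-O(\rho))\eta\le H(\nu,\nu')\le I(P,P')\le\eta$.*

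*(ii) For every rule $T$ there are tests $g_1,\dots,g_D$, depending only on $T$, such that*
$$I(TP,TP')\le\sum_{y=1}^DH(a\cdot g_y,a'\cdot g_y)+O(\rho\eta).$$

*Proof.* Let $\tilde P,\tilde P'$ be the product Poisson laws with means $a,a'$. Recording which counts are positive gives $P,P'$, so $I(P,P')\le I(\tilde P,\tilde P')=\eta$. By the Cauchy–Schwarz inequality, $\|a-a'\|_1\le2\sqrt{\rho\eta}$. Hence
$$|e^{-|a|/2}-e^{-|a'|/2}|\le\sqrt{\rho\eta}.\tag{A.3}$$
Now $\sqrt{\nu_m}=e^{-|a|/2}\psi(\sqrt{a_m})$, where $\psi(t)=(e^{t^2}-1)^{1/2}$ has derivative $1+O(\rho)$ on $[0,\sqrt\rho]$. The vector $\psi(\sqrt{a'})$ has norm $O(\sqrt\rho)$. With (A.3) this gives $\|\sqrt\nu-\sqrt{\nu'}\|=(1+O(\rho))\sqrt\eta$, which proves (i).

For (ii), regard $T$ as acting on Poisson counts. Some output has probability at least $1/(D+1)$ when the input is zero; relabel it as $0$. Its probability is at least $e^{-\rho}/(D+1)$ under both laws, and the two probabilities differ by at most $\|a-a'\|_1$. It therefore contributes $O(\rho\eta)$ to $H(TP,TP')$.

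For $y\ge1$, let $g_y(m)$ be the probability of output $y$ when the input is the $m$th unit vector. The computation above with $\psi(t)=t$ shows that the unit vectors contribute $(1+O(\rho))\eta$ to $H(\tilde P,\tilde P')\le\eta$. All other inputs together thus contribute $O(\rho\eta)$. By subadditivity,
$$H(TP,TP')\le\|e^{-|a|/2}w-e^{-|a'|/2}w'\|^2+O(\rho\eta),$$
where $w_y=\sqrt{a\cdot g_y}$ and $w'_y=\sqrt{a'\cdot g_y}$. Since $\sum_yg_y\le1$, we have $\|w'\|^2\le\rho$ and $\|w-w'\|^2\le\eta$. By (A.3), the right side is at most $\|w-w'\|^2+O(\rho\eta)$. Finally, $I=H+O(H^2)$ and $H(TP,TP')\le\eta\le2\rho$. ∎

### Proof of Theorem 1

The sharp constant comes from the following lemma.

**Lemma 2.** *Let $a_m>b_m\ge0$ have contrasts $\lambda_1\ge\dots\ge\lambda_M$, and set $\lambda_{M+1}=0$. Let $\bar a_j,\bar b_j$ be the partial sums, and put*
$$u_j=\sqrt{\bar a_j}+\sqrt{\bar b_j},\quad v_j=\sqrt{\bar a_j}-\sqrt{\bar b_j},\quad\theta=\max_jv_j,\quad\eta=H(a,b).$$

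*(i) Every test satisfies $H(a\cdot g,b\cdot g)\le\theta^2$.*

*(ii) We have $\lambda_ju_j\le\theta$, and $\eta=\sum_jw_j$ with $w_j=(\lambda_j-\lambda_{j+1})u_jv_j$.*

*(iii) For every nonempty set $U$ of indices,*
$$\Big(\sum_{j\in U}w_j\Big)^2\le\tau(\eta+2\theta^2)\max_{j\in U}v_j^2,\qquad\tau=1+M\tanh\frac{\log(\lambda_1/\lambda_M)}{2M}.$$
*In particular, $\eta\le\{3+\frac12\log(\lambda_1/\lambda_M)\}\theta^2$.*

*Proof.* (i) The point $(b\cdot g,a\cdot g)$ lies on or above the diagonal. By the Neyman–Pearson lemma it lies on or below the polygon through $(0,0)$ and the points $(\bar b_j,\bar a_j)$. These vertices lie on or below the concave curve $t\mapsto(\sqrt t+\theta)^2$, and so does the polygon.

(ii) Since $\bar b_j/\bar a_j\le b_j/a_j$, we have $\lambda_j\le v_j/u_j$. The identity follows by summing $\eta=\sum_m\lambda_m(a_m-b_m)$ by parts.

(iii) Put $\eta_m=H(a_m,b_m)$. Then $\sum_{m\le j}\eta_m\le\bar a_j-\bar b_j=u_jv_j\le\theta^2/\lambda_j$, so
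$$\sum_j\lambda_j^2\eta_j\le\int_0^\infty\min(1,\theta^4/t^2)\,dt=2\theta^2.$$
Using $u_j^2\le2(\bar a_j+\bar b_j)$ and summing by parts,
$$\sum_j(\lambda_j^2-\lambda_{j+1}^2)u_j^2\le\sum_m2\lambda_m^2(a_m+b_m)=\sum_m(1+\lambda_m^2)\eta_m\le\eta+2\theta^2.$$
By the concavity of $\tanh$ on $[0,\infty)$,
$$\sum_j\frac{\lambda_j-\lambda_{j+1}}{\lambda_j+\lambda_{j+1}}=1+\sum_{j<M}\tanh\Big(\frac12\log\frac{\lambda_j}{\lambda_{j+1}}\Big)\le\tau.$$
The Cauchy–Schwarz inequality and the last two displays give the first claim. Taking all indices in $U$ gives $\eta-2\theta^2\le\eta^2/(\eta+2\theta^2)\le\tau\theta^2$. The second claim follows from $\tanh t\le t$. ∎

Put $\ell=\log R$ and $S=M\tanh\{\ell/(4M)\}$.

**Upper bound.** Given at most $D$ disjoint groups of layers, form the union of each group. Output $y$ if the $y$th union alone is present, and $0$ otherwise. By Lemma 1(i), this rule has separation at least $1-O(\rho)$ times the distance $H$ between the two vectors of group intensities. It remains to choose the groups. By passing to subsequences, we may assume that $M$ is constant or tends to infinity.

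If $M$ is constant, then $S\to M$. It suffices to keep the $\min(D,M)$ layers with the largest $H(a_m,b_m)$.

If $M\to\infty$, then $S\to\infty$. Discard the layers with contrast below $R^{-1/2}/\ell$. By (A.2), the remaining layers have $\eta=(1+o(1))h(\pi)$. Apply Lemma 2 to them. The function $M\tanh(t/M)$ is increasing in both arguments and concave in $t$, so $\tau\le(1+o(1))S$. If $\theta^2\ge D\eta/S$, a single group suffices. Assume therefore that $\theta^2<D\eta/S$, and put $W=S^{1/4}$.

Select an index $j$ maximizing $v_j$, and delete all indices $i$ with $u_j/W\le u_i\le Wu_j$. Repeat among the remaining indices until $D$ have been selected. Each window is an interval of indices, and $\lambda_i\le\theta W/u_j$ at its first index. By telescoping, its contribution to $\sum_iw_i$ is at most
$$(\theta W/u_j)(Wu_j)\theta=W^2\theta^2=o(\eta).$$
At every step the remaining indices thus carry $(1-o(1))\eta$. By Lemma 2(iii), each selected index has $v_j^2\ge(1-o(1))\eta/S$.

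Sort the selected indices as $j_1<\dots<j_D$, and set $j_0=0$ and $u_0=v_0=0$. Let group $y$ consist of layers $j_{y-1}+1,\dots,j_y$. The square roots of its two intensities differ by at least
$$\frac{u_{j_y}v_{j_y}-u_{j_{y-1}}v_{j_{y-1}}}{u_{j_y}}\ge v_{j_y}-\frac\theta W\ge(1-o(1))\sqrt{\eta/S}.$$
The groups together retain at least $(1-o(1))D\eta/S$, as required. For $D=1$, Lemma 2(i) shows that some initial segment of the layers is at least as good as any other group.

**Lower bound.** As in the tightness example of Pensia et al. (2023), we spread the information over geometric scales. Define $\beta>1$ by $8\ell^2\beta^{2M}=R$. For $\theta^2\le2\rho/R$, define the layers through their partial sums:
$$\bar b_j=y_j^2,\qquad\bar a_j=(y_j+\theta)^2,\qquad y_j=\theta\ell\beta^{j-1}.$$
The density is at most $4\theta^2\ell^2\beta^{2M}\le\rho$. We have $a_1/b_1=(1+1/\ell)^2$, and $a_j/b_j=1+2\theta/(y_j+y_{j-1})$ for $j\ge2$. These ratios decrease, so Lemma 2 applies, with all $v_j=\theta$.

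The first layer contributes $\theta^2$ to $\eta$. By Lemma 1(i) and continuity, we can therefore choose $\theta$ so that $h(\pi)=\rho/R$. For $j\ge2$,
$$H(a_j,b_j)\ge\frac{(a_j-b_j)^2}{2(a_j+b_j)}=\theta^2\frac{y_j-y_{j-1}}{y_j+y_{j-1}+\theta}\ge\frac{\theta^2\tanh(\frac12\log\beta)}{1+1/\ell}.$$
Since $\frac12\log\beta=(1-o(1))\ell/(4M)$, we obtain $\eta\ge(1-o(1))S\theta^2$. Lemmas 1(ii) and 2(i) give $h_D(\pi)\le D\theta^2+O(\rho\eta)$. As $\rho S\to0$, the price is at least $(1-o(1))S/D$. It is also at least one. ∎

### Proofs of Theorems 2 and 3: upper bounds

Let $\nu_{ql}$ be the vector of Lemma 1 for block $\{q,l\}$. Then $e^{-\rho}a_{ql}\le\nu_{ql}\le a_{ql}$ coordinatewise. From now on a *pair* $p=\{q,l\}$ consists of two distinct communities, and $L=\binom K2$ is the number of pairs. Put $h_0=h(\pi)/K$ and
$$\eta_p=\max_cH(\nu_{qc},\nu_{lc}),\qquad\Delta_f(p)=\max_c\big|\sqrt{\nu_{qc}\cdot f}-\sqrt{\nu_{lc}\cdot f}\big|.$$
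Lemma 1(i) gives $2\rho\ge\eta_p\ge h_0\ge\rho/(KR)$. For each test $f$, the function $\Delta_f$ is a pseudometric on the communities.

Given at most $D$ tests $f_y$, consider the following rule. When layer $m$ alone is present, output $y$ with probability $f_y(m)/D$. In all remaining cases output $0$. This rule shows that
$$h_D(\pi)\ge\frac1{2D}\min_p\max_y\Delta_{f_y}(p)^2.\tag{A.4}$$

We need two lemmas.

**Lemma 3.** *Suppose pairs $p_i$ and tests $f_i$ satisfy $\Delta_{f_i}(p_i)\ge K\epsilon$ for all $i$, and $\Delta_{f_i}(p_j)<\epsilon$ for all $i<j$. Then the $p_i$ are distinct edges of a forest on $\{1,\dots,K\}$.*

*Proof.* Distinctness is immediate. Suppose there is a cycle, and let $p_i$ be its edge of smallest index. The triangle inequality along the other edges gives $\Delta_{f_i}(p_i)<K\epsilon$, a contradiction. ∎

**Lemma 4.** *Let $1\le n\le2D$ be an integer, $x=(8\rho/h_0)^{1/n}$, and $\sigma_k=h_0x^{2k-1}$. Each pair $p$ can be assigned a band $k(p)\in\{1,\dots,\lceil n/2\rceil\}$, a block $\alpha_p$ and a test $g_p$, and each nonempty set $F$ of pairs can be assigned a test $f_F$, with the following properties.*

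*(a) $g_p\le h_0/\eta_p$ and $\nu_{\alpha_p}\cdot g_p\le\sigma_{k(p)}$.*

*(b) $f_F=L^{-1}\sum_{p\in F}t_pg_p$ for some numbers $t_p\in[1/2,1]$ depending on $F$.*

*(c) If $p\in F$ and $\nu_{\alpha_p}\cdot f_F\le\Gamma\sigma_{k(p)}$ with $\Gamma\ge1$, then $\Delta_{f_F}(p)^2\ge c_1h_0/(\Gamma x)$. Here $c_1\in(0,1)$ depends only on $K$ and $D$.*

*Proof.* Let $p=\{q,l\}$ and let column $c$ attain $\eta_p$. Put $\alpha_p=\{q,c\}$, $\nu=\nu_{qc}$ and $\nu'=\nu_{lc}$. By (A.2), the coordinates of contrast at most $x^{-n/2}$ contribute at most $h_0/2$ to $\eta_p$.

Classify the other coordinates by the sign of $\nu_m-\nu'_m$ and by the integer $k$ with $x^{-k}<\lambda_m\le x^{1-k}$. There are at most $2\lceil n/2\rceil\le2D$ classes. Some class $U$, with band $k=k(p)$, therefore contributes $\eta_U\ge\eta_p/(4D)$. Set
$$g_p(m)=\frac{h_0x^{k-1}}{4D\eta_U}\,\lambda_m1\{m\in U\}.$$
Then $g_p\le h_0/\eta_p\le1$. Moreover,
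$$\sum_{m\in U}\nu_m\lambda_m\le\sum_{m\in U}\frac{H(\nu_m,\nu'_m)}{\lambda_m}\le x^k\eta_U,\qquad\sum_{m\in U}|\nu_m-\nu'_m|\lambda_m=\eta_U.$$
The first relation proves (a). The second gives $|(\nu-\nu')\cdot g_p|=h_0x^{k-1}/(4D)$.

Choose the $t_p$ independently and uniformly on $[1/2,1]$. Given the other coefficients, $(\nu-\nu')\cdot f_F$ is affine in $t_p$, with slope of absolute value $h_0x^{k-1}/(4DL)$. Its absolute value is thus below $\delta_p=h_0x^{k-1}/(32DL^2)$ with probability at most $1/(2L)$. Fix coefficients that avoid these events for all $p\in F$. Since $\delta_p\le\sigma_k$, the hypothesis of (c) gives
$$\Delta_{f_F}(p)\ge\sqrt{\Gamma\sigma_k+\delta_p}-\sqrt{\Gamma\sigma_k}\ge\delta_p/\sqrt{8\Gamma\sigma_k}.$$
This proves (c). ∎

Note that $1<x\lesssim R^{1/n}$ and $\sigma_k\ge h_0$.

**The case $K\le D+1$.** Fix a pair $p$ and a column attaining $\eta_p$. Discard the coordinates of contrast at most $(8KR)^{-1/2}$. By (A.2), the remaining coordinates of one sign contribute at least $h_0/4$. Lemma 2(iii) then gives a test $f$ with
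$$\Delta_f(p)^2\ge\frac{h_0}{12+\log(8KR)}=:K^2\epsilon^2.$$
Repeatedly choose a pair on which all previous tests have $\Delta<\epsilon$, and add such a test for it. By Lemma 3, this stops after at most $K-1\le D$ tests. Now (A.4) gives $h_D(\pi)\gtrsim h(\pi)/\log R$.

**The bounded-ratio class.** Apply Lemma 4 with $n=2D$, and let $F_k$ be the set of pairs of band $k\le D$. Any two blocks satisfy $\nu_\alpha\le2\kappa\nu_{\alpha'}$. By (a) and (b), $\nu_\alpha\cdot f_{F_k}\le2\kappa\sigma_k$ in every block $\alpha$. Property (c) and (A.4) give $h_D(\pi)\gtrsim h(\pi)/R^{1/(2D)}$.

**The general class with $K\ge D+2$.** Apply Lemma 4 with $n$ from (3.1). Put
$$B=2L(2K+1)^2,\qquad\Gamma_i=B^{D+2-i},\qquad K^2\epsilon^2=\frac{c_1h_0}{\Gamma_0x}.$$
We construct tests successively. At step $i$, call a pair *unresolved* if $\Delta_{f_j}(p)<\epsilon$ for all $j<i$. If there is no such pair, stop. Otherwise let $p_i$ be an unresolved pair with the smallest $\eta_p$. Write $k_i=k(p_i)$ and $\alpha_i=\alpha_{p_i}$, and set
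$$F_i=\{p:\ \eta_p\ge\eta_{p_i},\ k(p)=k_i,\ \nu_{\alpha_i}\cdot g_p\le\Gamma_i\sigma_{k_i}\},\qquad f_i=f_{F_i}.$$
Then $p_i\in F_i$ and $\nu_{\alpha_i}\cdot f_i\le\Gamma_i\sigma_{k_i}$. By (c), $\Delta_{f_i}(p_i)\ge K\epsilon$.

If the construction stops with at most $D$ tests, (A.4) gives $h_D(\pi)\gtrsim h(\pi)/x$, as required. Suppose instead that it produces $p_1,\dots,p_{D+1}$ and $f_1,\dots,f_{D+1}$. We derive a contradiction.

By Lemma 3, these pairs form a forest with $K-D-1$ components, which we call families. The *kind* of a block is the unordered pair of the families of its two communities. There are $\binom{K-D}2=G$ kinds.

We first show that
$$\Delta_{f_i}(p_j)^2\le h_0\qquad\text{for all }i,j\le D+1.$$
For $j>i$ this holds because $p_j$ was unresolved and $\epsilon^2\le h_0$. For $j\le i$ we have $\eta_{p_j}\le\eta_{p_i}$, since the set of unresolved pairs shrinks. Also $f_i\le h_0/\eta_{p_i}$, by (a), (b) and the definition of $F_i$. The claim then follows from (A.1).

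Any two communities of one family are thus within $K\sqrt{h_0}$ in $\Delta_{f_i}$. Changing the two communities of a block one at a time, we see that $\sqrt{\nu_\alpha\cdot f_i}$ varies by at most $2K\sqrt{h_0}$ over the blocks $\alpha$ of one kind. Hence
$$\nu_\alpha\cdot f_i\le(2K+1)^2\Gamma_i\sigma_{k_i}\tag{A.5}$$
whenever $\alpha$ has the same kind as $\alpha_i$. If $n$ is odd and $k_i=(n+1)/2$, then $\sigma_{k_i}=8\rho$, so (A.5) holds in every block.

Give step $i$ the label (kind of $\alpha_i$, $k_i$), except that for odd $n$ all steps with $k_i=(n+1)/2$ receive one common label. If $G$ divides $D$, then $n$ is even and there are $Gn/2=D$ labels. Otherwise $n$ is odd and there are $G\lfloor D/G\rfloor+1\le D$ labels. So two steps $i<j$ share a label, and in particular a band $k$.

By (b) and (A.5) applied to $f_j$,
$$\nu_{\alpha_i}\cdot g_{p_j}\le2L\,\nu_{\alpha_i}\cdot f_j\le B\Gamma_j\sigma_k\le\Gamma_i\sigma_k.$$
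Therefore $p_j\in F_i$. By (A.5) applied to $f_i$, we also have $\nu_{\alpha_j}\cdot f_i\le\Gamma_0\sigma_k$. Property (c) now gives $\Delta_{f_i}(p_j)\ge K\epsilon$. This contradicts the fact that $p_j$ was unresolved at step $j$. ∎

### Proofs of Theorems 2 and 3: lower bounds

The example in the proof of Theorem 1 is assortative, and its ratios are at most $(1+1/\ell)^2\le\kappa$. With $M=\lceil\log R\rceil$, it gives both logarithmic lower bounds.

**Construction.** Let $K\ge D+2$. Take $\xi=1$ for now, and put
$$J=K-D-1,\qquad h_1=\frac{4\rho}{\xi^2R},\qquad\omega=\frac\rho{4K},\qquad x=(\omega/h_1)^{1/n}\asymp R^{1/n}.$$
Communities $1,\dots,J$ lie in different families, so there are $G$ kinds of block. Choose $D+1$ distinct combinations of a kind $\{q_t,l_t\}$ and a level $k_t$, as follows.

- If $G$ divides $D$, use every kind at levels $1,\dots,n/2$, and one kind at level $n/2+1$.
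- Otherwise, use any $D+1$ combinations with levels in $\{1,\dots,(n+1)/2\}$. There are $G\lceil D/G\rceil\ge D+1$ of these.

Put $s_t=h_1x^{2(k_t-1)}$. In the first case one $s_t$ equals $\omega$ and the others are at most $\omega/x^2$. In the second case all are at most $\omega/x$. In both cases,
$$s_ts_u\le\omega^2/x^2\qquad(t\ne u).\tag{A.6}$$

For $t=1,\dots,D+1$, place community $J+t$ in the family of $q_t$. Layer $t$ has intensity $s_t$ in blocks of kind $\{q_t,l_t\}$ and intensity $\omega$ in all other blocks. We then raise its intensity to $(\sqrt{s_t}+\xi\sqrt{h_1})^2$ in certain *marked* blocks. If $q_t=l_t$, only $\{J+t,J+t\}$ is marked. If $q_t\ne l_t$, the marked blocks are $\{J+t,c\}$ for all $c$ in the family of $l_t$. One last layer has intensity $h_1$ within families and $0$ between them.

There are at most $K$ layers, each of intensity at most $4\omega$, so the density is at most $\rho$. The last layer distinguishes different families. Layer $t$ distinguishes $J+t$ from every other member of its family, since no other member has a marked block in that layer. Lemma 1(i) gives $h(\pi)\ge\xi^2h_1/4=\rho/R$.

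The rows of $q_t$ and $J+t$ differ only in layer $t$. Indeed, in a layer $u\ne t$, either neither row contains a marked block, or both contain exactly one, in column $J+u$.

**No test serves two pairs.** For a test $g$ and $t\le D+1$, define
$$\mu_t=\sum_{u\text{ of the kind of }t}g_us_u+\omega\sum_{u\text{ of another kind}}g_u,\qquad\phi_t(g)=\frac{g_t^2s_t}{\mu_t},$$
where $u$ ranges over $1,\dots,D+1$, and $\phi_t(g)=0$ if $g_t=0$. Consider a column in which the rows of $q_t$ and $J+t$ differ. Their intensity vectors $a,a'$ satisfy $a\cdot g\ge\mu_t$ and $0\le(a'-a)\cdot g\le3g_t\sqrt{s_th_1}$. Hence
$$H(a\cdot g,a'\cdot g)\le3h_1\phi_t(g),\qquad H(a,a')\le h_1.\tag{A.7}$$

We claim that $\phi_t\phi_u\le x^{-2}$ for $t\ne u$. If $t$ and $u$ have the same kind, we may assume $x^2s_t\le s_u$. Then $\mu_t=\mu_u\ge g_us_u$, so $\phi_t\phi_u\le s_t/s_u\le x^{-2}$. If the kinds differ, then $\mu_t\ge\omega g_u$ and $\mu_u\ge\omega g_t$. Thus $\phi_t\phi_u\le s_ts_u/\omega^2\le x^{-2}$ by (A.6).

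Each test therefore has $\phi_t>1/x$ for at most one $t$. Now take any rule and the $D$ tests given by Lemma 1(ii). Among the $D+1$ indices, some $t$ has $\phi_t\le1/x$ for all these tests. Applying (A.7) to the communities $q_t$ and $J+t$ gives
$$h_D(\pi)\lesssim h_1(x^{-1}+\rho).\tag{A.8}$$
If $\rho R^{1/n}\le1$, the price is at least of order $x\asymp R^{1/n}$. This completes the proof of Theorem 2.

For Theorem 3, use the same construction with $J=G=1$, $n=2D$ and $\xi=\min(1,\sqrt\kappa-1)$. Place each of the remaining $K-D-2$ communities in the single family, and give it its own layer with $s_t=h_1$, marked as above. There are now $K$ layers, and each is constant except for at most one raised diagonal block. The model is therefore assortative in the stated sense and belongs to $\Theta^B$. The added layers do not affect (A.7), so (A.8) holds with $x\asymp R^{1/(2D)}$. ∎

### Proofs of minimax and threshold results

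**Proof of Proposition 1.** For the upper bound we maximize the likelihood over $\mathcal Z$ and use the pairing argument of Choi et al. (2012). Let $z$ be the truth and let $Nr(z,z')=w\ge1$. Take a maximal collection of disjoint node pairs $(i,j)$ with $z'_i=z'_j$ and $z_i\ne z_j$, and let $v$ be its size. On the unpaired nodes, $z$ is a function of $z'$. If $2v<N/(2K)$, this function takes all $K$ values. It is then a permutation, so $w\le2v$. In either case $v\ge w/(4K)$.

For such a pair $(i,j)$ and any other node $k$, the assignment $z'$ gives the same law to the observations at $(i,k)$ and $(j,k)$. The triangle inequality for $\sqrt H$ yields
$$H(Q_{z_iz_k},Q_{z'_iz'_k})+H(Q_{z_jz_k},Q_{z'_jz'_k})\ge\tfrac12H(Q_{z_iz_k},Q_{z_jz_k}).$$
Sum over $k$ and over the collection. Each term on the left occurs at most twice, and $H\ge I/2$ because $I\le1$. We obtain $\frac12\sum_{i<j}H(Q_{z_iz_j},Q_{z'_iz'_j})\ge c_2w\mathcal E$, with $c_2=c_2(K)>0$. By Markov's inequality for the square root of the likelihood ratio, $z'$ is at least as likely as $z$ with probability at most $e^{-c_2w\mathcal E}$.

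At most $K!(eKN/w)^w$ assignments have $Nr(z,z')=w$. Applying the union bound for $w\ge eKNe^{-c_2\mathcal E/2}$ gives
$$N\,\mathbb E\,r(z,\hat z)\le eKNe^{-c_2\mathcal E/2}+K!\sum_{w\ge1}we^{-c_2w\mathcal E/2}.$$
This proves the upper bound for $\mathcal E\ge1$. For $\mathcal E<1$ it is trivial.

For the lower bound, let $q,l$ attain $h(Q)$. Start from an assignment with sizes as equal as possible, and let $v=\lfloor N/(4K)\rfloor$ nodes of community $q$ take either label $q$ or $l$. The resulting cube lies in $\mathcal Z$. On it $Nr$ equals the Hamming distance, because a nontrivial permutation mislabels more than $v$ of the fixed nodes. Neighboring assignments have Hellinger affinity at least $e^{-2\mathcal E}$.

Assouad's lemma (Tsybakov 2009, Chapter 2) bounds the minimax Hamming risk on a $v$-cube below by $v/4$ times the smallest squared affinity of neighbors. Projecting an estimator onto the cube at most doubles its loss. The risk is therefore at least $ve^{-4\mathcal E}/(8N)$. ∎

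**Proof of Corollary 1.** Take $\rho=d/N$ and $R=d/(K\mathcal E)$. Then $R\to\infty$ and $\rho R\le1$, so Theorem 2 applies. All divergences after aggregation are at most $2\rho$, so Proposition 1 applies as well. Uniform consistency is thus equivalent to $\inf_\pi Nh_D(\pi)\to\infty$.

The examples in the lower bounds have $h(\pi)\asymp\rho/R$. The infimum therefore has order $\mathcal E/\log R$ if $K\le D+1$, and order $(\mathcal E^{n+1}/d)^{1/n}$ otherwise. It remains to note that $\mathcal E/\log R\to\infty$ if and only if $\mathcal E/\log d\to\infty$. Both ratios diverge along any subsequence with $\mathcal E\ge\sqrt d$, and $\log R\asymp\log d$ when $\mathcal E<\sqrt d$. ∎
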